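\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{On Reversing Noise, Phantoms, and Learnability\\ Under Adversarial Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\normalsize
We prove that label noise can be reversed. For any distribution on binary strings, a copy corrupted at rate $q$ can be turned into an estimate such that, \emph{conditionally on the estimate}, any $t$ of its bits are all wrong with probability at most $(4q(1-q))^{t/2}$. The length of the string plays no role, and the base is optimal. Similarly, every total search problem with certificates of bounded size can be solved from one copy of its input corrupted at a small constant rate. We use the reversal to characterize learnability under adversarial design for every VC class and every compact metric loss, and to answer a question of Berend, Kontorovich, Reyzin and Robinson on halfspaces.
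\end{abstract}

\section{Introduction and previous work}

In this paper, we study what can be trusted in a corrupted string. Suppose each bit is flipped with probability $q=1-p<1/2$. A bit chosen in advance is probably right, but a bit chosen after looking at the data may be almost surely wrong. For instance, the most convincing run of ones in a long string may be pure noise. Berend, Kontorovich, Reyzin and Robinson~\cite{BKRR} call such a run a \emph{phantom}. The usual remedy is a union bound, which needs a signal that grows with the length of the string.

Our main result removes this selection effect in full generality. Whatever the distribution of the clean string, one can produce from the corrupted string an estimate $X$ with the following property: given $X$, any $t$ of its bits are all wrong with probability at most $(4pq)^{t/2}$. The data were a noisy copy of the truth, and now the truth behaves like a noisy copy of the estimate. In particular, the bound holds for bits selected by inspecting $X$ in any way.

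We then apply this to the central question about the learning model of~\cite{BKRR}: which training sets allow a given class to be learned from noisy labels?

In Section~\ref{sec:rev} we prove the reversal theorem, show that it is sharp, and solve total search problems from noisy inputs. In Section~\ref{sec:ph} we show that, in a VC class, the kind of uncertainty left by the reversal cannot be resolved from sufficiently noisy labels. In Section~\ref{sec:learn} we combine the two results to bound the minimax failure probability from both sides by one quantity, for all VC classes and all designs.

\subsection{Corrupted strings}

Denoising by lossy compression was developed in~\cite{Natarajan,Donoho,WO} and recently extended in~\cite{SOW}. That work controls averages over positions, mostly in the limit for stationary sources. Our estimate also solves a rate--distortion problem. Its guarantee holds for every source, every length, every value of the output and every set of positions.

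The guarantee says that the set of errors is \emph{spread}, a notion from work on thresholds and sunflowers~\cite{Talagrand,ALWZ,FKNP}. It is standard that a distribution can be cut into spread pieces, as in the density-restoring partitions of~\cite{GPW}. There, finding the piece requires the clean string. We show that a corrupted string is enough.

In computing with noisy information~\cite{FRPU}, one may read each of $n$ bits $O(\log n)$ times and then ignore the noise. When a bit can be read only once, algorithms have been designed for particular problems, such as sorting~\cite{BM}. We know of no earlier result covering all total search problems with short certificates.

\subsection{Learning under adversarial design}

In the model of~\cite{BKRR} the training points are arbitrary, and only the label noise is random. That paper analyzes empirical risk minimization (ERM) for thresholds and intervals. It locates the appearance of phantom intervals between two relative entropies, $D(1/2\|p)$ and $D(q\|p)$, and it asks which property of the training set makes halfspaces learnable. For i.i.d.\ samples, rates under bounded noise are well understood~\cite{MN,ZH}, with the loss measured by the distribution that generated the sample. Under adversarial design the loss need not be related to the sample at all.

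The general tool available here is the union bound. Suppose the class has VC dimension $d$, and any two distant concepts disagree on $k$ of the $n$ training points. Then ERM fails with probability at most $(n+1)^d(4pq)^{k/2}$. This bound deteriorates as points are added, so it cannot characterize learnability. None of our bounds involves $n$. For halfspaces, for example, we replace $(n+1)^d$ by $2^d$, using a different learner. For general VC classes, the two relative entropies of~\cite{BKRR} reappear as the exponents in our upper and lower bounds.

\section{Reversing the noise}\label{sec:rev}

Fix $0<q<1/2$, and put
\[
p=1-q,\qquad \theta=\sqrt{q/p},\qquad \rho=\sqrt{4pq}=p\theta+q/\theta .
\]
Logarithms are natural. Let $\Sigma$ be a finite alphabet with at least two symbols. A random string $Y\in\Sigma^n$ is a \emph{$q$-corruption} of $c\in\Sigma^n$ if
\[
\P\bigl(Y_i\ne c_i \mid (Y_j)_{j\ne i}\bigr)\le q\qquad\text{almost surely, for every } i .
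\]
This covers independent errors of rate $q$, independent errors of unequal rates at most $q$ (Massart noise), and many dependent noises. The condition is linear in the law of $Y$, so a mixture of $q$-corruptions of $c$ is again one. If the clean string $C$ is random, we require the condition given each value of $C$.

Write $x\sd z$ for the set of positions where $x$ and $z$ differ. Let $[x,c]$ be the set of strings $z$ with $z_i\in\{x_i,c_i\}$ for all $i$. We call a random string $C$ \emph{$r$-spread around $x$} if
\[
\P(z\in[x,C])\le r^{|x\sd z|}\qquad\text{for all } z\in\Sigma^n .
\]
That is, any $t$ proposed corrections to $x$ are all right with probability at most $r^t$. For binary strings the condition reads
\[
\P(T\subseteq x\sd C)\le r^{|T|}\qquad\text{for all } T\subseteq\{1,\dots,n\}.
\]

Given a distribution $\mu$ on $\Sigma^n$, define, for all $x,y\in\Sigma^n$,
\[
Z_\mu(y)=\sum_{u}\mu(u)\,\theta^{|u\sd y|},\qquad g(x,y)=\frac{\theta^{|x\sd y|}}{Z_\mu(y)} .
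\]
The \emph{$\mu$-estimate} is the string $X$ drawn from $Y$, using fresh randomness, with $\P(X=x\mid Y)=\mu(x)g(x,Y)$. It is a sample from a Gibbs posterior (see~\cite{Catoni}) that uses the square root of the binary likelihood.

\subsection{An estimate with spread errors}

\begin{theorem}\label{thm:rev}
Let $C$ be any random string in $\Sigma^n$, and let $Y$ be a $q$-corruption of $C$. There is a distribution $\mu$, depending only on $q$ and the law of $Y$, whose $\mu$-estimate $X$ has the following property. For every $x$ with $\P(X=x)>0$, conditionally on $X=x$, the string $C$ is $\sqrt{4pq}$-spread around $x$.
\end{theorem}

In general $\mu$ is not the law of $C$, and $X$ need not be a possible value of $C$. The proof uses two lemmas. The first says that correcting a symbol raises the expected posterior weight by a fixed factor, whatever the competing strings are.

\begin{lemma}\label{lem:step}
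Let $\mu$ be any distribution, and let $Y$ be a $q$-corruption of a fixed string $c$. If $z\in[x,c]$, then
\[
\E\, g(x,Y)\le \rho^{|x\sd z|}\;\E\, g(z,Y).
\]
\end{lemma}

\begin{proof}
We can pass from $x$ to $z$ one position at a time. So assume that they differ only at position $i$, where $z_i=c_i\ne x_i$. Condition on $(Y_j)_{j\neq i}$, let $y^a$ be the observed string when $Y_i=a$, and put $f(a)=g(z,y^a)$. Then
\[
\frac1{f(a)}=\sum_u\mu(u)\,\theta^{|u\sd y^a|-|z\sd y^a|}.
\]
The only part of the exponent that depends on $a$ is $\ind{u_i\ne a}-\ind{c_i\ne a}$. This is nonnegative for $a=c_i$ and nonpositive for $a\ne c_i$. Since $\theta<1$, we get
\begin{equation}\label{eq:mono}
f(a)\le f(c_i)\qquad\text{for all } a\in\Sigma .
\end{equation}
Next, $g(x,y^a)$ equals $\theta f(a)$ if $a=c_i$, and is at most $f(a)/\theta$ otherwise. Let $q'\le q$ be the conditional probability that $Y_i\ne c_i$. By~\eqref{eq:mono} and $1/\theta>\rho$, the conditional expectation of $g(x,Y)-\rho\, g(z,Y)$ is at most
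\[
f(c_i)\bigl[(1-q')(\theta-\rho)+q'(1/\theta-\rho)\bigr]
\le f(c_i)\bigl[p\theta+q/\theta-\rho\bigr]=0 . \qedhere
\]
\end{proof}

The use of~\eqref{eq:mono} is a one-variable correlation argument of the Chebyshev--Harris type. It spares us any estimate of the denominator $Z_\mu$, which is where a dependence on $n$ would normally enter.

The second lemma is the classical optimality condition for rate--distortion problems and mixture likelihoods~\cite{Blahut,Lindsay}.

\begin{lemma}\label{lem:kkt}
For every random string $Y$ there is a distribution $\mu$ such that $\E\, g(z,Y)\le1$ for all $z\in\Sigma^n$, with equality whenever $\mu(z)>0$.
\end{lemma}

\begin{proof}
Let $\mu$ maximize $\E\log Z_\mu(Y)$. A maximizer exists, since $Z_\mu\ge\theta^n$ makes this function continuous on the simplex. Its derivative along the segment from $\mu$ to the point mass at $z$ is $\E\, g(z,Y)-1$, which must be nonpositive. Equality on the support follows from $\sum_z\mu(z)g(z,Y)=1$.
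\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Take $\mu$ from Lemma~\ref{lem:kkt}. Then $\P(X=x)=\mu(x)\,\E\, g(x,Y)=\mu(x)$. Fix $x$ and $z$. Applying Lemma~\ref{lem:step} given each value of $C$, and then Lemma~\ref{lem:kkt}, we obtain
\begin{align*}
\P\bigl(X=x,\ z\in[x,C]\bigr)&=\mu(x)\,\E\bigl[\ind{z\in[x,C]}\,g(x,Y)\bigr]\\
&\le\mu(x)\,\rho^{|x\sd z|}\,\E\bigl[\ind{z\in[x,C]}\,g(z,Y)\bigr]
\ \le\ \mu(x)\,\rho^{|x\sd z|}.
\end{align*}
Dividing by $\mu(x)$ proves the theorem.
\end{proof}

\subsection{The base is optimal}

\begin{proposition}
Theorem~\ref{thm:rev} fails if $\sqrt{4pq}$ is replaced by a smaller constant, even if $X$ may be any randomized function of $Y$.
\end{proposition}

\begin{proof}
Let $n$ be even, let $C$ be uniform on $\{0^n,1^n\}$, and flip the bits independently with probability $q$. Suppose that $C$ is $r$-spread around $X$, given $X$. If $x$ has $j$ ones, then
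\[
\P(C=0^n\mid X=x)\,\P(C=1^n\mid X=x)\le r^jr^{n-j}=r^n .
\]
The larger factor is at least $1/2$, so $C$ can be guessed from $X$ with error probability at most $2r^n$. On the other hand, $Y$ says nothing about $C$ when it has exactly $n/2$ ones. This event has probability $\binom n{n/2}(pq)^{n/2}\ge\rho^n/(n+1)$. Hence $4r^n\ge\rho^n/(n+1)$, and letting $n\to\infty$ gives $r\ge\rho$.
\end{proof}

\subsection{Finding true certificates}

A \emph{total search problem of width $s$} is a family $\calF$ of partial assignments, called certificates. Each certificate fixes at most $s$ positions, and every string in $\Sigma^n$ satisfies at least one certificate. An example is to find a falsified clause of an unsatisfiable $s$-CNF formula.

The clean string may satisfy a single certificate, while the noise destroys some and creates a number of false ones that grows with $n$. Nevertheless, a true certificate can be found.

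\begin{theorem}\label{thm:search}
For every total search problem $\calF$ of width $s$ there is a randomized rule with the following property. For every $c\in\Sigma^n$, given a $q$-corruption of $c$, the rule outputs a certificate satisfied by $c$ with probability at least
\[
1-s(|\Sigma|-1)\sqrt{4pq}.
\]
\end{theorem}

\begin{proof}
We may assume that no certificate is empty. For each string $x$ fix a certificate $F_x$ that it satisfies. Consider the random walk on $\Sigma^n$ that, from $x$, picks a uniform position of $F_x$ and changes its symbol to a uniformly chosen different one. This is the walk of Papadimitriou~\cite{Papadimitriou}, run on an unsatisfiable instance. Let $P$ be its transition matrix and $\mu$ a stationary distribution. The rule draws the $\mu$-estimate $X$ and outputs $F_X$.

Put $m=s(|\Sigma|-1)$, and call $x$ bad if $c$ does not satisfy $F_x$. A bad $x$ differs from $c$ at some position of $F_x$. Correcting that position gives a string $z\in[x,c]$ with $P(x,z)\ge1/m$. By Lemma~\ref{lem:step} and stationarity,
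\[
\P(X\text{ is bad})=\sum_{x\text{ bad}}\mu(x)\,\E\, g(x,Y)
\le m\rho\sum_{x,z}\mu(x)P(x,z)\,\E\, g(z,Y)
=m\rho\sum_z\mu(z)\,\E\, g(z,Y)=m\rho . \qedhere
\]
\end{proof}

For example, take a Sperner coloring of an arbitrarily fine triangulation of a triangle. The certificates are the trichromatic cells and the illegally colored boundary vertices. From one $q$-corrupted copy of the coloring, the rule finds a cell that is trichromatic in the clean coloring with probability at least $1-12\sqrt q$.

If positions can be read repeatedly with independent noise of a fixed rate, we may first take majority votes. Thus $O(\log(s|\Sigma|/\delta))$ readings of each position give failure probability $\delta$, for any $n$.

\section{Phantoms}\label{sec:ph}

From now on $\Sigma=\{0,1\}$. Let $\nu$ be a distribution on a finite set $\Omega$, each of whose elements $\omega$ carries a string $c(\omega)\in\{0,1\}^n$. Borrowing the word from~\cite{BKRR}, we call $\nu$ an \emph{$r$-phantom} if, for $\omega\sim\nu$, the string $c(\omega)$ is $r$-spread around some string. For example, the uniform distribution on $N$ disjoint intervals of length $L$ is $r$-spread around the zero string exactly when
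\begin{equation}\label{eq:int}
L\le\frac{\log N}{\log(1/r)} .
\end{equation}

Theorem~\ref{thm:rev} reduces every distribution to $\rho$-phantoms. We now show that in a VC class a phantom with a somewhat smaller parameter is hard to resolve. Put
\[
D=D(q\|p)=(p-q)\log(p/q).
\]

\begin{theorem}\label{thm:ph}
For every $d\ge1$ and $0<r<e^{-D}$ there is a constant $A=A(d,q,r)$ with the following property. Let $\nu$ be an $r$-phantom whose strings form a class of VC dimension at most $d$. Draw $\omega\sim\nu$, obtain $Y$ from $c(\omega)$ by independent flips of rate $q$, and draw $\omega'$ independently from the conditional law of $\omega$ given $Y$. Then, for every $G\subseteq\Omega^2$,
\[
\P\bigl((\omega,\omega')\in G\bigr)\ge\Bigl(\tfrac12(\nu\times\nu)(G)\Bigr)^{A}.
\]
\end{theorem}

Comparing a planted sample with a posterior sample is the approach to the spread lemma taken in~\cite{MNSZ}. Thresholds and spread families of bounded VC dimension are studied in~\cite{BBDFP,Shangguan}, where the question is whether a random set contains a member of the family. As in~\cite{BBDFP}, we use the dimension only through the Sauer--Shelah lemma~\cite{Sauer}: a class of VC dimension $d$ has at most $(m+1)^d$ traces on any $m$ points.

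We need to know that few positions are likely to lie in a spread set.

\begin{lemma}\label{lem:heavy}
Let $E$ be a random subset of $\{1,\dots,n\}$ with values in a family of VC dimension at most $d$. Suppose that $\P(T\subseteq E)\le Ke^{-\lambda|T|}$ for all $T$, where $\lambda>0$. Then the set $B_\alpha=\{i:\P(i\in E)\ge\alpha\}$ satisfies
\[
\alpha\lambda|B_\alpha|\le d\log(|B_\alpha|+1)+\log K .
\]
\end{lemma}

\begin{proof}
The entropy of $E\cap B_\alpha$ is at most $d\log(|B_\alpha|+1)$. Since $\P(E\cap B_\alpha=T)\le Ke^{-\lambda|T|}$, it is also at least $\lambda\,\E|E\cap B_\alpha|-\log K\ge\alpha\lambda|B_\alpha|-\log K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ph}]
Adding a fixed string modulo $2$ changes neither the VC dimension nor the noise. So we may assume that $c(\omega)$ is spread around the zero string, and identify it with a set $E(\omega)$. Put $\lambda=\log(1/r)>D$ and $\gamma=(\nu\times\nu)(G)$, and assume $\gamma>0$. Implied constants depend only on $d,q,r$.

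For a set $U$, let $\E_U$ denote expectation when the clean string is the indicator of $U$. The likelihood ratio of $U$ against $\emptyset$ is $L_U=\prod_{i\in U}(p/q)^{2Y_i-1}$. With $M=\sum_a\nu(a)L_{E(a)}$, we have
\begin{equation}\label{eq:J}
\P(\omega=a,\ \omega'=b)=\nu(a)\nu(b)J(a,b),\qquad J(a,b)=\E_\emptyset\bigl[L_{E(a)}L_{E(b)}/M\bigr].
\end{equation}
We will bound $J$ from below on most pairs.

\medskip\noindent\emph{Step 1: a bound for a fixed pair.}
Write $E=E(a)$, $E'=E(b)$ and $U=E\cup E'$. For $T\subseteq U$ let $\nu_U(T)=\P(E(\omega)\cap U=T)$, so that $\nu_U(T)\le e^{-\lambda|T|}$. Put
\[
M_U=\E_\emptyset\bigl[M\mid (Y_i)_{i\in U}\bigr]=\sum_{T\subseteq U}\nu_U(T)L_T .
\]
We have $L_EL_{E'}\ge(q/p)^{|E\cap E'|}L_U$. Two applications of Jensen's inequality give, for $0<\tau\le1$,
\[
(p/q)^{|E\cap E'|}J(a,b)\ge\E_\emptyset[L_U/M]\ge\E_U[1/M_U]\ge\bigl(\E_UM_U^\tau\bigr)^{-1/\tau}.
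\]
By subadditivity of $t\mapsto t^\tau$,
\[
\E_UM_U^\tau\le\sum_{T\subseteq U}\nu_U(T)^\tau\,\psi(\tau)^{|T|},\qquad \psi(\tau)=p(p/q)^\tau+q(q/p)^\tau .
\]
The ratio $\tau^{-1}\log\psi(\tau)$ is at least $D$, and tends to $D$ as $\tau\to0$. Since $D<\lambda$, we can fix $\tau$ so that $\sigma=\tau-\lambda^{-1}\log\psi(\tau)$ lies in $(0,1)$. Then $\nu_U(T)^{\tau-\sigma}\psi(\tau)^{|T|}\le1$ for every $T$, whence
\begin{equation}\label{eq:Jlow}
J(a,b)\ge(q/p)^{|E\cap E'|}\,Q_U^{-1/\tau},\qquad\text{where}\quad Q_U=\sum_{T\subseteq U}\nu_U(T)^\sigma .
\end{equation}

\medskip\noindent\emph{Step 2: most sets contain few likely positions.}
Let $\pi_i=\P(i\in E(\omega))$ and $B_\alpha=\{i:\pi_i\ge\alpha\}$. Lemma~\ref{lem:heavy} with $K=1$, together with $\log(m+1)\le\sqrt m$, gives $|B_\alpha|\le(d/(\lambda\alpha))^2$. Put $\alpha_t=r^{t/(4d)}$. Each trace of size at least $t$ has probability at most $r^t$, so
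\[
\P\bigl(|E(\omega)\cap B_{\alpha_t}|\ge t\bigr)\le(|B_{\alpha_t}|+1)^d\,r^t\le(1+d^2/\lambda^2)^d\,r^{t/2}.
\]
Choose a positive integer $t_0=O(\log(2/\gamma))$ such that these bounds sum to at most $\gamma/6$ over $t\ge t_0$. Call a set $E$ \emph{light} if $|E\cap B_{\alpha_t}|<t$ for every integer $t\ge t_0$. Then $E(\omega)$ is light with probability at least $1-\gamma/6$.

\medskip\noindent\emph{Step 3: bounding $Q_U$.}
Let $U$ be a union of two light sets. List it as $u_1,u_2,\dots$ in nonincreasing order of $\pi_i$. For $t\ge t_0$ we have $|U\cap B_{\alpha_t}|<2t$, and so $\pi_{u_j}<\alpha_{\lfloor j/2\rfloor}$ for $j\ge2t_0$. Consider the sets $T$ with $\nu_U(T)>0$ whose last element is $u_j$. They are traces on $\{u_1,\dots,u_j\}$, so there are at most $(j+1)^d$ of them, and each has $\nu_U(T)\le\pi_{u_j}$. Therefore
\begin{equation}\label{eq:Q}
Q_U\le1+\sum_{1\le j<2t_0}(j+1)^d+\sum_{j\ge2t_0}(j+1)^d\alpha_{\lfloor j/2\rfloor}^{\sigma}=O(t_0^{d+1}).
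\end{equation}

\medskip\noindent\emph{Step 4: bounding the overlap.}
For a fixed light set $E$, inequality~\eqref{eq:Q} applies with $U=E$. Hence
\[
\P\bigl(|E(\omega)\cap E|\ge t\bigr)=\sum_{|T|\ge t}\nu_E(T)\le r^{(1-\sigma)t}\,Q_E .
\]
This is at most $\gamma/6$ for some $t=t_1=O(\log(2/\gamma))$ that does not depend on $E$.

Thus, outside a set of pairs of $(\nu\times\nu)$-measure at most $\gamma/2$, both $E(a)$ and $E(b)$ are light and they share fewer than $t_1$ elements. For such pairs, \eqref{eq:Jlow} and~\eqref{eq:Q} give $\log(1/J(a,b))\le O(\log(2/\gamma))$. They include a part of $G$ of measure at least $\gamma/2$. Summing~\eqref{eq:J} over that part proves the theorem.
\end{proof}

\section{Applications to learning under adversarial design}\label{sec:learn}

We recall the model of~\cite{BKRR}. The learner knows a class $\calH$ of binary concepts, a loss $\ell:\calH\times\calH\to[0,\infty)$, and a \emph{design} $S=(v_1,\dots,v_n)$ of arbitrary points, possibly with repetitions. An unknown target $c\in\calH$ determines the string $c_S=(c(v_1),\dots,c(v_n))$. The learner sees a corrupted copy of $c_S$ and outputs $h\in\calH$, possibly at random. It fails if $\ell(h,c)>\eps$.

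Our learners know $q$, and their guarantees hold for all $q$-corruptions. Our lower bounds hold already for independent flips of rate $q$.

Call $S$ \emph{$(\eps,k)$-separating} if any two concepts with $\ell(c,c')>\eps$ disagree on at least $k$ of its points. For a metric loss, some separation is necessary. Indeed, let two concepts at distance more than $2\eps$ disagree on only $k$ points. The laws $P,P'$ of their noisy labels satisfy $\sum_y\sqrt{P(y)P'(y)}=\rho^k$. By Cauchy--Schwarz, $\sum_y\min(P(y),P'(y))\ge\rho^{2k}/2$. So, for one of the two targets, any given learner has
\begin{equation}\label{eq:lecam}
\P(\ell(h,c)>\eps)\ge\tfrac14(4pq)^k .
\end{equation}
This is Le Cam's two-point bound.

\subsection{Warm-up: halfspaces}

Let $\nrm{\cdot}$ be any norm on $\R^d$. The concepts are the halfspaces $v\mapsto\ind{w\cdot v\ge0}$. The labels do not determine the scale of $w$, so we normalize $\nrm w=1$, and we take the loss $\nrm{w-w'}$. Write $\hat w=w/\nrm w$ for $w\ne0$. Our learner draws $W$ from the unit ball with density proportional to $\theta^{\,\mathrm{err}(w)}$, where $\mathrm{err}(w)$ is the number of training errors, and outputs $\hat W$.

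\begin{theorem}\label{thm:half}
If the design is $(\eps,k)$-separating, then for every target $w^*$,
\[
\P\bigl(\nrm{\hat W-w^*}>4\eps\bigr)\le2^d(4pq)^{k/2}.
\]
\end{theorem}

Thus $k=O\bigl((d+\log(1/\delta))/(1-2q)^2\bigr)$ suffices for failure probability $\delta$, whatever else the design contains. Together with~\eqref{eq:lecam}, this answers the open problem of~\cite{BKRR}: the required property of the training data is separation. The proof combines Lemma~\ref{lem:step} with a shrinking argument like the one used for universal portfolios in~\cite{BK}.

\begin{proof}
We may assume $\eps<1/2$. Let $x(w)$ be the string of labels given by $w$, and let $\mu$ be the law of $x(w)$ for $w$ uniform in the unit ball. The density of $W$ with respect to this uniform distribution is $f(w)=\E\, g(x(w),Y)$.

For $0<\nrm w<1$ put $w'=(w+w^*)/2$. A label on which $w$ and $w^*$ agree is shared by $w'$, so $x(w')\in[x(w),x(w^*)]$. We claim that
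\begin{equation}\label{eq:geo}
\nrm{\hat w-\hat w'}\le\eps\quad\Longrightarrow\quad\nrm{\hat w-w^*}\le4\eps .
\end{equation}
Write $w=t\hat w$ and $w+w^*=u\hat w'$, where $t<1$ and $0<u\le2$. Then $w^*=(u-t)\hat w+e$ with $\nrm e\le u\eps$. If $u\le t$, taking norms gives $1\le t-u+u\eps<1$, which is impossible. So $u>t$, and taking norms gives $|1-(u-t)|\le2\eps$. This proves~\eqref{eq:geo}.

If $\nrm{\hat w-w^*}>4\eps$, then by~\eqref{eq:geo} the strings $x(w)$ and $x(w')$ differ in at least $k$ positions. Lemma~\ref{lem:step} gives $f(w)\le\rho^kf(w')$. The map $w\mapsto w'$ sends the ball injectively into itself with Jacobian $2^{-d}$, and $f$ integrates to $1$. Integrating over these $w$ completes the proof.
\end{proof}

\subsection{Learning arbitrary classes}

In this subsection, either $\calH$ is finite, or $\ell$ is a metric under which $\calH$ is compact. Let
\[
R_S(q,\eps)=\inf_{\text{learners}}\ \sup_{c\in\calH}\ \P(\ell(h,c)>\eps)
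\]
be the minimax failure probability under independent flips of rate $q$. Each concept $c$ carries the string $c_S$, so we can speak of finitely supported $r$-phantoms on $\calH$. Define
\[
\Phi_S(r,\eps)=\sup_{r\text{-phantoms }\nu}\ \min_{h\in\calH}\ \nu\{c:\ell(h,c)>\eps\}.
\]
This quantity involves neither data nor a learner. It is small when every phantom is concentrated near one hypothesis. For a finite class it is a maximum of linear programs, one for each string around which the phantom may be spread.

\begin{theorem}\label{thm:char}
For every design $S$ and every $\eps>0$ the following hold.
\begin{enumerate}
\item For every class,
\[
R_S(q,\eps)\le\Phi_S\bigl(\sqrt{4pq},\eps\bigr).
\]
A single learner attains this bound for all $q$-corruptions.
\item If $\ell$ is a pseudometric, $\calH$ has VC dimension at most $d$, and $0<r<e^{-D(q\|p)}$, then
\[
R_S(q,\eps)\ge\tfrac12\Bigl(\tfrac12\Phi_S(r,2\eps)\Bigr)^{A},
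\]
where $A=A(d,q,r)$ is the constant of Theorem~\ref{thm:ph}.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, consider the game in which an adversary picks a concept $c$ and a $q$-corruption of $c_S$. A learner is a family of $2^n$ probability measures on $\calH$, so the learners form a convex set that is compact in the weak topology. The failure probability is affine in the learner. It is lower semicontinuous, because $\{h:\ell(h,c)>\eps\}$ is open. The minimax theorem~\cite{Fan} states that $\min\sup=\sup\min$ for a payoff that is affine in each variable, when the minimizer ranges over a compact convex set on which the payoff is lower semicontinuous, and the maximizer ranges over a convex set. It therefore suffices to find a learner for each finite mixture of the adversary's choices.

Under such a mixture, $Y$ is a $q$-corruption of the random string $c_S$. Let $X$ be the estimate from Theorem~\ref{thm:rev}. Given $X=x$, the law of $c$ is a $\rho$-phantom. Hence some $h_x\in\calH$ fails with conditional probability at most $\Phi_S(\rho,\eps)$. The learner outputs $h_X$.

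For the second part, let $\nu$ be an $r$-phantom, and let $G=\{(a,b):\ell(a,b)>2\eps\}$. Then
\[
(\nu\times\nu)(G)\ge\min_h\nu\{c:\ell(h,c)>2\eps\}.
\]
Draw the target $c\sim\nu$, and let $h$ be the output of any learner. Draw $c'$ from the posterior, independently of $c$ and $h$ given $Y$. The pairs $(h,c)$ and $(h,c')$ have the same law. If $(c,c')\in G$, then $h$ is at distance more than $\eps$ from $c$ or from $c'$. Thus $2\,\P(\ell(h,c)>\eps)\ge\P((c,c')\in G)$. Now apply Theorem~\ref{thm:ph} and take the supremum over $\nu$.
\end{proof}

Note that $\sqrt{4pq}=e^{-D(1/2\|p)}$. Substituting the two values of $r$ in~\eqref{eq:int} gives the two cutoffs for phantom intervals in~\cite{BKRR}. Theorem~\ref{thm:char} shows that the same two exponents govern every VC class, with a lower bound that applies to every learner. They differ by a factor of at most $4$.

The gap between them disappears in the following qualitative statement. Say that a sequence of designs $S_1,S_2,\dots$ \emph{tolerates} noise rate $q$ if $R_{S_j}(q,\eps)\to0$ for every $\eps>0$. Say that it is \emph{$r$-phantom-free} if $\Phi_{S_j}(r,\eps)\to0$ for every $\eps>0$.

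\begin{corollary}\label{cor:iff}
Let $\calH$ have finite VC dimension and be compact under the metric $\ell$. A sequence of designs tolerates some positive noise rate if and only if it is $r$-phantom-free for some $r>0$. It tolerates every noise rate in $(0,1/2)$ if and only if it is $r$-phantom-free for every $r\in(0,1)$.
\end{corollary}

\begin{proof}
The function $\Phi_S(r,\eps)$ is nondecreasing in $r$. Both $\sqrt{4pq}$ and $e^{-D(q\|p)}$ lie in $(0,1)$, tend to $0$ as $q\to0$, and tend to $1$ as $q\to1/2$. All four implications now follow from Theorem~\ref{thm:char}.
\end{proof}

The lower bound does need a restriction on the class. Let $\calH$ consist of the strings of weight $0$ or $\lfloor rn\rfloor$, with loss $1$ between different weights and $0$ otherwise. The even mixture of the uniform distributions on the two layers is an $r$-phantom, so $\Phi_S(r,\eps)\ge1/2$ for $\eps<1$. Yet for large $n$, counting the observed ones reveals the weight.

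\subsection{PAC guarantees from an adversarial design}

Finally, let the loss be the generalization error $\ell(h,c)=\P_{v\sim\calD}(h(v)\ne c(v))$. The distribution $\calD$ is known to the learner and has no relation to the design. We make the usual measurability assumptions.

For a general VC class, no fixed amount of separation suffices. Take $N$ disjoint blocks of $k$ design points, and let $\calD$ be concentrated on one further point. Let the $j$th concept be the indicator of the $j$th block, with the further point added when $j$ is even. This class has VC dimension $1$, and the design is $(\eps,k)$-separating. But by~\eqref{eq:int}, the uniform distribution is an $r$-phantom once $N\ge r^{-k}$. Theorem~\ref{thm:char} then bounds the failure probability from below, independently of $k$, for $\eps<1/2$.

One more combinatorial parameter rules this out. A class has \emph{Helly number} at most $s$ if every finite labeled sample that is inconsistent with the class has an inconsistent subsample of size at most $s$. This is the dual Helly number of~\cite{BHMZ}, where it controls optimal proper PAC learning. It is finite for halfspaces, boxes and polynomial threshold functions of bounded degree in a fixed dimension.

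\begin{theorem}\label{thm:helly}
Let $\calH$ have VC dimension at most $d$ and Helly number at most $s$, where $d,s\ge1$, and let $\eps,\delta\in(0,1)$. There is
\[
k_0=O\left(\frac{s}{(1-2q)^2}\left(d\log\frac{2sd}{\eps(1-2q)}+\log\frac1\delta\right)\right)
\]
such that, for every $\calD$ and every $(\eps,k_0)$-separating design, some learner satisfies $\P(\ell(h,c)>2\eps)\le\delta$ for all targets $c\in\calH$.
\end{theorem}

\begin{proof}
By the $\eps$-net theorem~\cite{HW,BEHW}, there is a set $V$ of $O((d/\eps)\log(2/\eps))$ points such that concepts agreeing on $V$ are at distance at most $\eps$. The labelings of $V$ split $\calH$ into at most $N=(|V|+1)^d$ cells. Let $\calH_0\subseteq\calH$ contain one representative of each labeling of $S\cup V$. On this finite class, use the loss
\[
\ell_0(h,c)=\sup\{\ell(h,c'): c'\in\calH\text{ lies in the cell of }c\}.
\]
A target has the same label string and the same cell as its representative. So, by the first part of Theorem~\ref{thm:char}, it suffices to show that $\Phi_S(\rho,2\eps)\le\delta$ for $(\calH_0,\ell_0)$.

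Let $\nu$ be a $\rho$-phantom, spread around $x$. Call a cell heavy if its mass is at least $\delta/N$. The other cells have total mass at most $\delta$. For a heavy cell $\Gamma$, let
\[
B_\Gamma=\bigl\{i:\ \nu(c(v_i)\ne x_i\mid\Gamma)\ge1/s\bigr\}.
\]
Apply Lemma~\ref{lem:heavy} to $E=x\sd c_S$ under $\nu(\cdot\mid\Gamma)$, with $K=N/\delta$ and $\lambda=\log(1/\rho)\ge(1-2q)^2/2$. It gives $|B_\Gamma|\le m_0$, where $m_0$ is the largest integer $m$ with
\[
\frac{(1-2q)^2}{2s}\,m\le d\log(m+1)+\log(N/\delta).
\]
Put $k_0=2m_0+1$, which has the stated order.

Consider the sample consisting of $V$, labeled as in $\Gamma$, and of the pairs $(v_i,x_i)$ with $i\notin B_\Gamma$. A concept drawn from $\nu(\cdot\mid\Gamma)$ errs on any one of these examples with probability less than $1/s$. So any $s$ of them are consistent with $\calH$, and hence the whole sample is. (This is the majority-projection argument of~\cite{BHMZ}.) Let $h_\Gamma\in\calH_0$ be consistent with the sample.

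For heavy cells $\Gamma$ and $\Gamma'$, the concepts $h_\Gamma$ and $h_{\Gamma'}$ disagree on at most $2m_0<k_0$ design points. By separation, $\ell(h_\Gamma,h_{\Gamma'})\le\eps$. Every concept in $\Gamma'$ agrees with $h_{\Gamma'}$ on $V$, and is therefore within $2\eps$ of $h_\Gamma$. Thus the single hypothesis $h_\Gamma$ serves all heavy cells, and $\Phi_S(\rho,2\eps)\le\delta$.
\end{proof}

\subsection{Discussion}

Our results are information-theoretic. The distributions $\mu$ of Section~\ref{sec:rev} live on exponentially many strings, and we do not claim that any of our estimates can be sampled efficiently. Also, although Theorem~\ref{thm:rev} has the optimal base and Corollary~\ref{cor:iff} is an exact characterization, Theorem~\ref{thm:char} does not determine the critical noise rate of a given sequence of designs.

\medskip\noindent\textbf{Open problem:}
Let $\calH$ be a VC class. Does every sequence of designs that is $r$-phantom-free for some $r>e^{-D(q\|p)}$ tolerate noise rate $q$? By the second part of Theorem~\ref{thm:char}, a positive answer would give the exact critical rate.

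\end{document}
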